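\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Var}{\operatorname{Var}}

\title{Nonparametric Inference via Trained Neural Networks:\\ Asymptotic Normality at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates of neural network regression are well studied, whereas little is known about the distribution of the error when the hidden weights are learned from the data. We consider an arbitrarily wide ReLU network with one hidden layer, all of whose parameters are fitted by least squares with weight decay. We show that, in every dimension $d\ge2$ and for every regression function of finite network norm, the error is asymptotically normal with mean zero at all but a vanishing fraction of points. This holds at the minimax rate $n^{-(d+3)/(4d+6)}$, without logarithmic factors, undersmoothing or bias correction. We deduce confidence intervals of asymptotically exact coverage whose length is $o(n^{-1/4})$ in every dimension. The proof does not linearize the estimator. It uses an approximate symmetry of the training problem, under which neurons pointing in different directions are translated independently.
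\end{abstract}

\section{Introduction}

Neural networks are now a standard tool for prediction, and statistical theory accounts for a good part of their accuracy. Consider i.i.d.\ observations from the model
\begin{equation}\label{model}
Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with $d$-dimensional predictors. Least squares networks converge at nearly optimal rates for smooth and for compositional $f_0$ \cite{SH,KL}. Liu, Boukai and Shang \cite{LBS} showed that a network estimator can attain the H\"older minimax rate with no logarithmic factor, and this is now known for empirical risk minimizers as well \cite{OB,Nagler}.

A basic remaining problem is to attach a confidence interval to the fitted value $\widehat f(x)$. Asymptotic normality is proved in \cite{LBS} for a network built to reproduce a tensor product spline estimator. The hidden weights of that network do not depend on the data, and its intervals suffer from the curse of dimensionality. The other limit theorems that we know of concern networks of fixed size \cite{White}, random hidden weights \cite{SB,BGG}, averages of networks fitted to many subsamples \cite{ML}, or functionals estimable at rate $n^{-1/2}$ \cite{CW,FLM}. They rest on a linear approximation of the statistic. Yet the advantage of a trained network comes from its nonlinearity. With weight decay, a network with one hidden layer estimates functions of bounded network norm faster than $n^{-1/4}$ in every dimension, which linear estimators cannot do \cite{PN}; see also \cite{Bach,YZ}.

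The aim of this paper is to find the limit distribution of that estimator. For $d\ge2$ we prove that
\[
\frac{\widehat f(x)-f_0(x)}{S_n(x)}\quad\text{is asymptotically }N(0,1)
\]
outside a set of points $x$ of vanishing measure, where $S_n$ is deterministic and of the minimax order $n^{-(d+3)/(4d+6)}$. The only condition on $f_0$ is that its network norm be finite. To our knowledge, this is the first central limit theorem at a nonparametric minimax rate for the values of a network with trained hidden weights.

The proof uses a symmetry. Translating a neuron changes only its bias, and so does not change the weight decay penalty. Moreover, at high frequencies, groups of neurons with different directions are nearly orthogonal. We may therefore split the directions into many sectors and translate each sector by its own random vector, while nearly preserving the training problem. This nearly preserves the law of the error, and it turns the error at a point into a sum of conditionally independent terms.

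There are two byproducts. First, we obtain confidence intervals that use only two network fits and need no estimate of the noise variance or the design density. Second, their coverage is uniform over additive and projection pursuit models with unknown directions. Our results concern one hidden layer and near-global minimizers of the training criterion. We do not settle the corresponding question for deeper networks, and we do not analyze a training algorithm.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:proof} proves it. Sections~\ref{sec:ci} and~\ref{sec:add} contain the two byproducts. The Appendix contains the proof of a maximal inequality and an index of symbols.

\section{Preliminaries and Notation}\label{sec:prelim}

Fix $d\ge2$, and let $\Omega=[-1/2,1/2]^d$ and $\sigma(z)=\max(z,0)$. A network of width $T$ and its training criterion are
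\[
f_\theta(x)=c+\sum_{j=1}^Ta_j\sigma(w_j\cdot x-b_j),\qquad
\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n(Y_i-f_\theta(X_i))^2+\lambda\sum_{j=1}^T(a_j^2+|w_j|^2).
\]
All of $c,a_j,w_j,b_j$ are free parameters.

For a compactly supported signed measure $\mu$ on $\Sph\times\R$, with total variation $\|\mu\|$, put $K\mu(x)=\int\sigma(\omega\cdot x-b)\,d\mu(\omega,b)$. The \emph{network norm} is the seminorm
\[
\|f\|_\B=\inf\{\|\mu\|:\ f-K\mu\text{ is constant on }\Omega\},
\]
and $\B$, often called the variation or Barron space, is the space on which it is finite \cite{Bach,OWSS}. The infimum is attained by a measure supported on $|b|\le\sqrt d$. Each $f\in\B$ is $\|f\|_\B$-Lipschitz, and the seminorm is lower semicontinuous in $L^2$. Since $a^2+|w|^2\ge2|a||w|$, with equality after rescaling the neuron, the penalty in $\mathcal L_n$ is at least $2\lambda\|f_\theta\|_\B$. We call $f$ \emph{regular} if it has a representing measure with a Lebesgue density on $\Sph\times\R$.

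Write $s=(d+3)/2$ and let $\F$ be the Fourier transform. We use three known facts. First, Taylor's formula on $I=[-\sqrt d,\sqrt d]$ gives, for a ridge function,
\begin{equation}\label{ridge}
\|u(\omega\cdot x)\|_\B\le\sup_I|u'|+\int_I|u''|.
\end{equation}
Second, the Sobolev space $H^s$ embeds in $\B$ \cite{MSX}:
\begin{equation}\label{sobolev}
\|u\|_\B\lesssim\|u\|_{H^s(\R^d)}.
\end{equation}
Indeed, $u(x)=\int u_\omega(\omega\cdot x)\,d\omega$ with $u_\omega(z)=c_d\int_\R\F u(y\omega)|y|^{d-1}e^{iyz}dy$, and \eqref{sobolev} follows from \eqref{ridge} and Plancherel's identity. Third, a function with $\|f\|_\B\le1$ is within $Cm^{-s/d}$, in supremum norm, of a constant plus $m$ neurons of bounded total weight \cite{Siegel}. Rounding the parameters gives the covering bound
\begin{equation}\label{entropy}
\log N\big(\{\|f\|_\B\le1,\ \|f\|_{\sup}\le1\},\|\cdot\|_{\sup},\eta\big)\lesssim\eta^{-d/s}\log(1/\eta),\qquad 0<\eta\le1/2.
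\end{equation}

Let $Q$ be the density of $X_i$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$, $\|\cdot\|_2$ for the norm of $L^2(\R^d)$, and $\|\cdot\|_n$ for the empirical norm. Functions on $\Omega$ are extended by zero before a convolution or Fourier multiplier is applied. We fix a smooth radial probability density $\rho$ supported in the unit ball and put $\rho_a=a^{-d}\rho(\cdot/a)$. The quadratic Wasserstein distance between laws on $\R$ is denoted by $d_2$. Finally, set
\[
h=n^{-1/(2d+3)},\qquad r_n=h^s=n^{-(d+3)/(4d+6)},\qquad [u]=\|u\|/r_n+\|u\|_\B,
\]
so that $nr_n^2=h^{-d}$ and $n^{-1/2}h^{3/2}=r_n^2$. Throughout, $\ell=\ell_n$ is any sequence with $\ell\to0$ and $\ell/h\to\infty$.

\section{Asymptotic Distribution of the Trained Network}\label{sec:main}

We work under the following conditions on the model and on the fit.

\begin{assumption}\label{A1}
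The density $Q$ is supported on $\Omega$, where it is continuous and positive. The errors are independent of the predictors and sub-Gaussian, with mean zero and variance $\tau^2>0$.
\end{assumption}

\begin{assumption}\label{A2}
The deterministic tuning parameters satisfy $\lambda\asymp r_n^2$ and $T\lambda\to\infty$. The estimator is $\widehat f=f_{\widehat\theta}$, where $\mathcal L_n(\widehat\theta)\le\inf_\theta\mathcal L_n(\theta)+o_P(\lambda)$.
\end{assumption}

Every width $T\ge n^{3/4}$ is allowed, so the network may be heavily over-parameterized.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $f_0\in\B$, and let Assumptions \ref{A1} and \ref{A2} hold. Then $\|\widehat f-f_0\|=O_P(r_n)$. Moreover, there are deterministic functions $S_n\ge0$ with
\begin{equation}\label{order}
\|S_n\|\lesssim r_n,\qquad\lim_{c\downarrow0}\limsup_{n\to\infty}\Leb\{x\in\Omega:S_n(x)<cr_n\}=0,
\end{equation}
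such that, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{clt}
\int_\Omega\sup_{z\in\R}\Big|\PP\big(\widehat f(x)-f_0(x)\le zS_n(x)\big)-\Phi(z)\Big|\,dx\longrightarrow0.
\end{equation}
\end{theorem}

The limit is centered at $f_0(x)$, although $\lambda$ has the order that is optimal for estimation. The rate $r_n$ cannot be improved over a ball of $\B$, because by \eqref{sobolev} such a ball contains a Sobolev ball with minimax rate $n^{-s/(2s+d)}=r_n$. The theorem covers Sobolev functions, sums of smooth ridge functions, and functions with kinks, such as finite ReLU networks and $|x|$.

The integration over $x$ reflects a real feature of $\B$. For a smooth bump $\psi$, the functions $a\psi((x-x_0)/a)$ have network norm bounded uniformly in $a$, by the representation following \eqref{sobolev}. For $a=n^{-1/(d+2)}$ they cannot be consistently distinguished from zero. Thus no estimator attains the rate $r_n$ at a prescribed point uniformly over a ball of $\B$.

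\section{Construction of the Gaussian Approximation}\label{sec:proof}

We prove Theorem~\ref{thm:main} by comparing $\widehat f$ with a pilot estimator defined in Gaussian white noise. We then construct the approximate symmetries of the pilot problem and deduce normality for regular $f_0$. A last step removes the regularity condition. By rescaling, we assume $\tau=1$.

\subsection{A Pilot Estimator in Gaussian White Noise}

When $1/t$ is an integer, divide $\Omega$ into cubes of side $t$. Let $\Pi_t$ be the orthogonal projection in $L^2(Q)$ onto the functions that are affine on each cube. Let $\mathcal E_t$ be an orthonormal basis of its range, with $d+1$ elements supported on each cube. These elements are $O(t^{-d/2})$ in supremum norm, and $\Pi_t$ is bounded in supremum norm uniformly in $t$. The next lemma, proved in the Appendix, shows that noise at scales much finer than $h$ is negligible.

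\begin{lemma}\label{lem:noise}
Let $t\le a\le1$, and let $\nu$ be a probability measure giving mass $O(t^d)$ to each cube. Let $Z$ be a linear process on $L^2(\nu)$ such that $Z(u)$ has sub-Gaussian norm $O(\|u\|_{L^2(\nu)})$. For each $p<\infty$, the $L^p(\PP)$ norm of
\[
\sup\big\{|Z(u-\Pi_tu)|:\ \|u\|_\B\le1,\ \|u-\Pi_tu\|_{L^2(\nu)}\le2a^s\big\}
\]
is at most $C_p\,t^{3/2}\log^{1/2}(ea/t)$.
\end{lemma}

Let $W$ be an isonormal process on $L^2(Q)$, that is, a centered Gaussian process with covariance $\langle u,v\rangle$. By Lemma~\ref{lem:noise}, $W\circ\Pi_{2^{-j}}$ converges uniformly on the compact set $\{[u]\le1\}$ almost surely. We use the resulting version of $W$, which is linear on $\B$ and continuous on that set. For $f,u\in\B$ define
\[
J_{W,f}(u)=\|u\|^2-2n^{-1/2}W(u)+2\lambda\|f+u\|_\B,\qquad g_{W,f}=\arg\min_uJ_{W,f}(u).
\]
The pilot estimator is $f_0+g$, where $g=g_{W,f_0}$. We set $S_n(x)^2=\E g(x)^2$.

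\begin{lemma}\label{lem:pilot}
The minimizer $g$ exists and is unique. With $J=J_{W,f_0}$, the following hold.
\begin{enumerate}
\item[(i)] Let $q=(d+1)/(d+3)$. There are $c>0$ and a random variable $\Xi$, each moment of which is bounded in $n$, such that for all $u\in\B$,
\[
n^{-1/2}|W(u)|\le r_n^2\,\Xi\,(\|u\|/r_n)^{1-q}[u]^q,\qquad J(u)\ge r_n^2(c[u]-\Xi).
\]
In particular, each moment of $[g]$ is bounded.
\item[(ii)] For all $u\in\B$, we have $J(u)-J(g)\ge\|u-g\|^2$ and $|\langle g,u\rangle-n^{-1/2}W(u)|\le\lambda\|u\|_\B$.
\item[(iii)] If $\Lambda:L^2(Q)\to\R$ is $1$-Lipschitz, then $\Lambda(g)-\E\Lambda(g)$ has sub-Gaussian norm $O(n^{-1/2})$. Also $\Var(\min J)=o(r_n^4)$.
\end{enumerate}
The bounds depend on $f_0$ only through an upper bound on $\|f_0\|_\B$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
For $R\ge1$, let $D(R)$ be the supremum of $n^{-1/2}|W(u)|$ over $\|u\|\le r_n$, $\|u\|_\B\le R$. Apply Lemma~\ref{lem:noise} to $u/R$ with $a=hR^{-1/s}$ and $t\in[a/2,a]$, and bound $W(\Pi_tu)$ by Cauchy--Schwarz. Each $L^p$ norm of $D(R)$ is then
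\[
O(Rn^{-1/2}a^{3/2})=O(r_n^2R^{d/(d+3)}).
\]
Hence $\Xi_0=r_n^{-2}\sum_{j\ge0}2^{-jq}D(2^j)$ has bounded moments, and homogeneity gives the first inequality in (i) with $\Xi=2\Xi_0$. With $y=1+\|u\|^2/r_n^2+\|u\|_\B$, it follows that $J(u)/r_n^2\ge cy-C-C\Xi_0y^{(1+q)/2}$. Young's inequality gives the second inequality after enlarging $\Xi$. Compactness and strict convexity give existence and uniqueness, and $J(g)\le J(0)\lesssim r_n^2$ bounds $[g]$.

The first part of (ii) holds because $J-\|\cdot\|^2$ is convex. For the second, compare $J(g)$ with $J(g\pm\eta u)$ and let $\eta\downarrow0$.

Replace $W$ by $W+\langle v,\cdot\rangle$ and add the first inequalities in (ii) for the two problems. This shows that $g$ moves by at most $n^{-1/2}\|v\|$. The gradient of $\min J$ with respect to $v$ is $-2n^{-1/2}g$. Thus (iii) follows from Gaussian concentration and the Gaussian Poincar\'e inequality \cite[Sections 4.5 and 5.5]{Bog}, the latter giving $\Var(\min J)\le4\E\|g\|^2/n\lesssim h^dr_n^4$.
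\end{proof}

At scales much coarser than $h$, the pilot error follows the noise. Put $Z_a(x)=n^{-1/2}W(\rho_a(x-\cdot))$. Its variance is $O(r_n^2(h/a)^d)$, and is of exactly this order when $x\in(1-2a)\Omega$.

\begin{lemma}\label{lem:low}
For $0<a\le1$, we have $\|\rho_a*(Qg)-Z_a\|_2\lesssim r_n(h/a)^s$. Consequently $\E\|\rho_\ell*g\|_2^2=o(r_n^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Use $u=\rho_a*v$ in Lemma~\ref{lem:pilot}(ii). By \eqref{sobolev}, $\lambda\|u\|_\B\lesssim r_n^2a^{-s}\|v\|_2$. Taking the supremum over $\|v\|_2\le1$ gives the first claim. For $a=\ell$ it yields $\E\|\rho_\ell*(Qg)\|_2^2=o(r_n^2)$. Extend $Q$ to a uniformly continuous function on $\R^d$ that is bounded away from zero. Then $|\rho_\ell*(Qg)-Q\,\rho_\ell*g|\le o(1)\,\rho_\ell*|g|$, which gives the second claim.
\end{proof}

\subsection{Approximation Error to the Pilot Estimator}

\begin{lemma}\label{lem:couple}
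Under Assumptions \ref{A1} and \ref{A2}, the data and $W$ can be constructed on one probability space so that $\|\widehat f-f_0-g\|=o_P(r_n)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
Step 1: the quadratic term. Fix $\delta\in(0,1)$ and put $t=t_\delta:=1/\lceil1/(\delta h)\rceil$. A function with $[u]\le1$ is $1$-Lipschitz and has norm at most $r_n$, so $\|u\|_{\sup}\lesssim r_n^{2/(d+2)}$. By \eqref{entropy}, these functions have a supremum norm net of radius $r_n/\log n$ and log-cardinality $O(nr_n^2\log^3n)$. For each member of the net and each fixed $\eta>0$, Bernstein's inequality gives
\[
\PP\big(|\|u\|_n^2-\|u\|^2|>\eta r_n^2\big)\le2\exp\big(-c_\eta\,nr_n^2\,r_n^{-4/(d+2)}\big).
\]
A union bound shows that
\begin{equation}\label{quad}
\sup_{[u]\le1}\big|\|u\|_n^2-\|u\|^2\big|=o_P(r_n^2).
\end{equation}
Since $\Pi_t$ is bounded in supremum norm, the same holds with $u-\Pi_tu$ inside the norms.

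Step 2: the noise term. Let $W_n(u)=n^{-1/2}\sum_i\epsilon_iu(X_i)$. The quantity $nt^d$ grows like a power of $n$. So, with probability tending to one, every cube has empirical mass $O(t^d)$, and the empirical Gram matrices of $\mathcal E_t$ on the cubes are uniformly within $o(1)$ of the identity.

Condition on such a design. The blocks of $(W_n(\varphi))_{\varphi\in\mathcal E_t}$ belonging to different cubes are independent, and the coefficient of each $\epsilon_i$ in them is $O((nt^d)^{-1/2})$. By Lindeberg's theorem and convergence of second moments, each block tends to $N(0,I_{d+1})$ in quadratic Wasserstein distance, uniformly over the cubes. Couple each block optimally with $(W(\varphi))$, and complete $W$ independently. Then $\sum_\varphi|W_n(\varphi)-W(\varphi)|^2=o_P(t^{-d})$, and so
\[
n^{-1/2}\sup_{[u]\le1}|(W_n-W)(\Pi_tu)|=o_P(r_n^2).
\]
Apply Lemma~\ref{lem:noise} with $a=h$, both to $W$ and, conditionally on the design, to $W_n$. Step 1 provides the required bound on $\|u-\Pi_tu\|_n$. The contribution of $u-\Pi_tu$ is thus $O_P(\delta r_n^2)$, with a constant free of $\delta$. Letting $\delta\to0$ slowly, we obtain
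\begin{equation}\label{lin}
n^{-1/2}\sup_{[u]\le1}|W_n(u)-W(u)|=o_P(r_n^2).
\end{equation}

Step 3: the minimizers. Put $J_n(u)=\|u\|_n^2-2n^{-1/2}W_n(u)+2\lambda\|f_0+u\|_\B$. By \eqref{quad} and \eqref{lin}, $J_n-J=o_P(r_n^2)$ uniformly on $\{[u]\le R\}$ for each $R$.

Sample $T$ neurons from an optimal representing measure of $f_0+g$, as in Maurey's argument \cite{Pisier}. This gives a network with penalty $2\lambda\|f_0+g\|_\B$ and with $\|f_\theta-f_0-g\|=O_P(T^{-1/2})=o_P(r_n)$. Evaluate $\mathcal L_n$ at this network, using \eqref{quad}, \eqref{lin} and Lemma~\ref{lem:pilot}(i). With $\widehat u=\widehat f-f_0$, we get
\[
J_n(\widehat u)\le\mathcal L_n(\widehat\theta)-n^{-1}\sum_i\epsilon_i^2\le J(g)+o_P(r_n^2).
\]
If $[\widehat u]>R$, convexity of $J_n$ on the segment from $0$ to $\widehat u$ gives a point $u$ with $[u]=R$ and $J(u)\le J(0)+o_P(r_n^2)$. By Lemma~\ref{lem:pilot}(i), this has small probability for large $R$. Thus $[\widehat u]=O_P(1)$ and $J(\widehat u)\le J(g)+o_P(r_n^2)$. Lemma~\ref{lem:pilot}(ii) completes the proof.
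\end{proof}

\subsection{Approximate Symmetries of the Pilot Problem}

Call a linear operator $U$ on $L^2(Q)$ \emph{$\delta$-admissible} if it is a contraction, restricts to a bounded operator on $(\B,[\cdot])$, and satisfies
\begin{equation}\label{adm}
\frac1{|\mathcal E_t|}\sum_{\varphi\in\mathcal E_t}\big(1-\|U\varphi\|^2\big)\le\delta^{d+2},\qquad t=t_\delta=1/\lceil1/(\delta h)\rceil.
\end{equation}
Such an operator nearly preserves the part of the noise that affects the estimator.

\begin{lemma}\label{lem:transfer}
Let $U$ be $\delta$-admissible. There is an isonormal process $W'$, defined jointly with $W$, such that $g'=g_{W',f_0}$ satisfies, for all $F\in\B$,
\begin{equation}\label{transfer}
J_{W,F}(Ug')\le\min J_{W',f_0}+2\lambda\big(\|F+Ug'\|_\B-\|f_0+g'\|_\B\big)+R,
\end{equation}
where $R\ge0$ does not depend on $F$ and $\E R\lesssim\delta r_n^2$. If also $\|Uf\|_\B\le\|f\|_\B$ for all $f\in\B$, then
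\begin{equation}\label{invariance}
\E\|g-Ug'\|^2\lesssim r_n^2\big(\delta+\|Uf_0-f_0\|_\B\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $V=(I-U^*U)^{1/2}$ and let $W''$ be an independent copy of $W$. Then $W'(u)=W(Uu)+W''(Vu)$ is isonormal. Since $\|Ug'\|\le\|g'\|$, inequality \eqref{transfer} holds with $R=2n^{-1/2}|W''(Vg')|$. Split $u=\Pi_tu+(u-\Pi_tu)$ and apply Lemma~\ref{lem:noise} to $W''\circ V$. This gives
\[
\frac1n\E\sup_{[u]\le1}|W''(Vu)|^2\lesssim\frac{r_n^2}n\sum_{\varphi\in\mathcal E_t}(1-\|U\varphi\|^2)+r_n^4\delta^3\log(e/\delta)\lesssim\delta^2r_n^4.
\]
Cauchy--Schwarz and Lemma~\ref{lem:pilot}(i) now bound $\E R$.

For \eqref{invariance}, take $F=f_0$ and note that $\|f_0+Ug'\|_\B\le\|f_0+g'\|_\B+\|Uf_0-f_0\|_\B$. The variables $\min J_{W',f_0}$ and $\min J_{W,f_0}$ have the same mean. Subtract the latter from \eqref{transfer}, take expectations, and use Lemma~\ref{lem:pilot}(ii).
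\end{proof}

We next construct the operator that translates different directions separately. Let $\chi_1,\ldots,\chi_M$ be smooth, even, nonnegative functions on $\Sph$ that sum to one. For points $z=(z_1,\ldots,z_M)$ of the unit ball of $\R^d$, put
\[
m_z(\xi)=\sum_{j=1}^M\chi_j(\xi/|\xi|)e^{-iz_j\cdot\xi},\qquad m_z(0)=1.
\]
On each line through the origin, $m_z$ is the Fourier transform of a probability measure. At the same time, $|m_z|=1$ wherever one of the $\chi_j$ equals one. The first property controls the network norm and the second controls the noise. Since the domain is bounded, we also need a compactly supported kernel.

\begin{proposition}\label{prop:kernel}
For every $\alpha>0$ there is $A\ge2$ with the following property. For every $z$ there is a real function $E_z$ with $\|E_z\|_{L^1}\le\alpha$ such that $m_z-\F E_z$ is the Fourier transform of a real distribution supported in $\{|x|\le A\}$.
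\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Away from the origin, the inverse Fourier transform of $\chi_j(\xi/|\xi|)$ is a real smooth function $k_j$, homogeneous of degree $-d$ \cite[Chapter III]{Stein}. Since $\sum_j\chi_j=1$, we have $\sum_jk_j=0$. On $|x|>2$, the inverse transform of $m_z$ therefore equals $\sum_j\{k_j(x-z_j)-k_j(x)\}$, which is $O(|x|^{-d-1})$ uniformly in $z$. Let $E_z$ be its restriction to $|x|>A$, with $A$ large.
\end{proof}

\begin{lemma}\label{lem:scramble}
Let $f_0$ be regular and $\delta\in(0,1)$. There is $\delta'>0$ such that the following holds for every $M$. One can choose $\chi_1,\ldots,\chi_M$, each supported on a fraction at most $2/M$ of the sphere, and $\gamma=\gamma_n\to1$, so that for all large $n$ and all $z$ there is a coupling of $g$ with a copy $g'$ satisfying
\[
\E\int_\Omega\Big|g(x)-\sum_{j=1}^M(G_jg')(\gamma x-\ell z_j)\Big|^2dx\le C\delta r_n^2.
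\]
Here $G_j$ is the Fourier multiplier with symbol $\chi_j(\xi/|\xi|)\,\F\rho(\delta'h\xi)$, and $C$ does not depend on $\delta$ or $M$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:scramble}]
Since $d\ge2$, the sphere splits into $M$ symmetric sets of equal measure with null boundaries. Smoothing their indicators gives functions $\chi_j$ for which the set $\Gamma=\{\max_j\chi_j<1\}$ has arbitrarily small measure. For $\alpha\le\delta$, take $A$ and $E_z$ from Proposition~\ref{prop:kernel} and define
\[
\F\kappa(\xi)=\F\rho(\delta'h\xi)\,(m_z-\F E_z)(\ell\xi),\qquad\gamma=1-4A\ell,\qquad Uu(x)=\frac{(\kappa*u)(\gamma x)}{1+2\alpha}.
\]
For large $n$, the smooth kernel $\kappa$ is supported in $|x|\le2A\ell$. Thus $Uu$ on $\Omega$ involves only values of $u$ in $\Omega$. We check four properties, uniformly in $z$.

(a) \emph{$U$ does not increase the network norm.} Let $\kappa_\omega$ be the image of the measure $\kappa(x)dx$ under $x\mapsto\omega\cdot x$. Its Fourier transform is $y\mapsto\F\kappa(y\omega)$. Hence $\kappa_\omega$ is a probability measure supported in $[-2\ell,2\ell]$, plus a measure of total variation at most $\alpha$. The operator $U$ maps the neuron $\sigma(\omega\cdot x-b)$ to
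\[
\frac\gamma{1+2\alpha}\int\sigma\Big(\omega\cdot x-\frac{b+y}\gamma\Big)\,d\kappa_\omega(y),
\]
whose network norm is at most one.

(b) \emph{$U$ nearly fixes $f_0$.} By this formula, $U$ acts on a representing density of $f_0$ by a convolution and a dilation in the variable $b$. Translations and dilations are continuous in $L^1(\R)$. Dominated convergence in $\omega$ therefore gives
\begin{equation}\label{fix}
\|Uf_0-f_0\|_\B\lesssim\alpha+o(1).
\end{equation}

(c) \emph{$U$ is a contraction.} We have $|\F\kappa|\le1+\alpha$. So the integral of $|\kappa*u|^2$ over a cube of side $\sqrt\ell$ is at most $(1+\alpha)^2$ times the integral of $u^2$ over the concentric cube of side $\sqrt\ell+4A\ell$. Multiply by the continuous extension of $Q$ at the center, and integrate over all centers. By uniform continuity, the norm of $U$ on $L^2(Q)$ is at most $(1+o(1))(1+\alpha)/(1+2\alpha)$.

(d) \emph{Condition \eqref{adm} holds.} All but a fraction $o(1)$ of the $\varphi\in\mathcal E_t$ are supported at distance at least $8A\ell$ from $\partial\Omega$. For these,
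\[
\|U\varphi\|^2=\frac{1+o(1)}{(1+2\alpha)^2}\cdot\frac{\int|\F\kappa|^2|\F\varphi|^2}{\int|\F\varphi|^2}.
\]
After rescaling by $t$, the probability densities proportional to $|\F\varphi|^2$ lie in a fixed compact subset of $L^1(\R^d)$, since they come from affine functions on a unit cube. For directions outside $\Gamma$ we have $|\F\kappa(\xi)|\ge(1-\alpha)|\F\rho(\delta'h\xi)|$. Hence \eqref{adm} holds for large $n$ once $\delta'$, $\alpha$ and the measure of $\Gamma$ are below thresholds that depend only on $\delta$ and $d$.

Now apply \eqref{invariance}. By Plancherel's identity, $Ug'$ differs from the sum in the statement by $O(\alpha)\|g'\|$ in $L^2(\Omega)$.
\end{proof}

\subsection{Asymptotic Properties of the Pilot Estimator}

\begin{lemma}\label{lem:regular}
If $f_0$ is regular, then
\begin{align}
\int_\Omega d_2^2\big(g(x),N(0,S_n(x)^2)\big)\,dx&=o(r_n^2),\label{w2}\\
\sup_{|y|\le\ell}\int_{(1-2\ell)\Omega}|S_n(x-y)-S_n(x)|^2dx&=o(r_n^2).\label{slow}
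\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Fix $\delta$ and $M$. Let $z_1,\ldots,z_M$ be i.i.d.\ with density $\rho$, independent of $g$, and put $H(x)=\sum_j(G_jg)(x-\ell z_j)$. Averaging Lemma~\ref{lem:scramble} over $z$ gives, for large $n$,
\begin{equation}\label{mix}
\int_\Omega d_2^2\big(g(x),H(\gamma x)\big)\,dx\lesssim\delta r_n^2.
\end{equation}
The mean $\E H=\rho_\ell*\rho_{\delta'h}*\E g$ has $L^2$ norm $o(r_n)$ by Lemma~\ref{lem:low}. Since $\delta$ is arbitrary, \eqref{mix} implies that the bias is negligible:
\[
\|\E g\|=o(r_n).
\]
Because $|m_z|\le1$, inequality \eqref{mix} remains valid if $H$ is formed from $g^\circ=g-\E g$. We make this change.

Fix $x$. Conditionally on $g$, the variable $H(x)$ is a sum of $M$ independent terms. Its conditional mean is $\bar H(x)=(\rho_\ell*\rho_{\delta'h}*g^\circ)(x)$, and $\E\|\bar H\|_2^2=o(r_n^2)$. Let $v(x)$ be its conditional standard deviation. This is a seminorm of $g^\circ$, and since $\sum_j\chi_j^2\le1$,
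\[
v(x)^2\le\|\rho_\ell\|_{\sup}\sum_j\|G_jg^\circ\|_2^2\lesssim\ell^{-d}\|g^\circ\|^2.
\]
Lemma~\ref{lem:pilot}(iii) gives $\Var v(x)\lesssim(n\ell^d)^{-1}=o(r_n^2)$, uniformly in $x$.

Each term of the sum is small. The linear functional $u\mapsto(G_ju)(y)$ has squared norm $O((\delta'h)^{-d}/M)$, by Plancherel's identity and the bound on the support of $\chi_j$. So Lemma~\ref{lem:pilot}(iii) gives
\[
\sup_y\E|(G_jg^\circ)(y)|^4\lesssim\big(\delta'^{-d}r_n^2/M\big)^2.
\]
For independent centered variables $\zeta_j$, the Skorokhod embedding yields
\[
d_2^2\Big(\sum_j\zeta_j,\ N\Big(0,\sum_j\E\zeta_j^2\Big)\Big)\lesssim\Big(\sum_j\E\zeta_j^4\Big)^{1/2}.
\]
Indeed, the sum is a Brownian motion stopped at a time $\mathsf T$ with $\Var\mathsf T\lesssim\sum_j\E\zeta_j^4$, and the left side is at most $\E|\mathsf T-\E\mathsf T|$. Applying this conditionally on $g$, we find
\[
d_2^2\big(H(x),N(0,(\E v(x))^2)\big)\lesssim\E\bar H(x)^2+\Var v(x)+\delta'^{-d}M^{-1/2}r_n^2.
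\]
If a variable $\zeta$ is within distance $w$ of some centered normal law, then it is within $2w$ of $N(0,\E\zeta^2)$. By \eqref{mix}, the left side of \eqref{w2} is therefore at most $C(\delta+\delta'^{-d}M^{-1/2})r_n^2+o(r_n^2)$. Let $M\to\infty$ and then $\delta\to0$.

For \eqref{slow}, take $Uu(x)=c_nu((1-2\ell)x-y)$, where $c_n\le1$ tends to one and makes $U$ a contraction. For each $\delta$, this operator is $\delta$-admissible for large $n$. It does not increase the network norm, and $\|Uf_0-f_0\|_\B\to0$ as in \eqref{fix}. Thus \eqref{invariance} gives $\|S_n-S_n((1-2\ell)\cdot-y)\|=o(r_n)$ uniformly in $|y|\le\ell$. Compare a general $y$ with $y=0$.
\end{proof}

\subsection{Regression Functions with Kinks}

Translating a kink changes it by a fixed amount in network norm, so \eqref{fix} fails for general $f_0\in\B$. We show instead that a singular part of the representing measure has a negligible effect on the error.

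\begin{lemma}\label{lem:general}
Statements \eqref{w2} and \eqref{slow} hold for every $f_0\in\B$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:general}]
Step 1: a reduction. Let $\Psi_n(f)=\E\min J_{W,f}/(2\lambda)$. This function is convex and is $1$-Lipschitz for $\|\cdot\|_\B$. We show that every subsequence has a further subsequence along which, for each $\delta$, there is a regular $f_1$ with
\begin{equation}\label{goal}
\limsup_n\big\{\Psi_n(f_1)+\|f_0-f_1\|_\B-\Psi_n(f_0)\big\}\lesssim\delta.
\end{equation}
This suffices. Indeed, $J_{W,f_0}(g_{W,f_1})\le\min J_{W,f_1}+2\lambda\|f_0-f_1\|_\B$, so \eqref{goal} and Lemma~\ref{lem:pilot}(ii) give $\E\|g_{W,f_1}-g\|^2\lesssim\delta r_n^2$ for large $n$. Replacing $f_1$ by $f_0$ then changes the square roots of the left sides of \eqref{w2} and \eqref{slow} by $O(\sqrt\delta\,r_n)$, and Lemma~\ref{lem:regular} applies to $f_1$.

Step 2: the choice of $f_1$. Select measurably an optimal representing measure $\mu_n$ of $f_0+g$, supported on $|b|\le\sqrt d$. The moments of $\|\mu_n\|$ are bounded, so $\E\mu_n$ converges weakly to some $\bar\mu$ along a subsequence. Since $\E\|g\|\to0$, the measure $\bar\mu$ represents $f_0$.

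Write $\bar\mu=\bar\mu_{\rm ac}+\bar\mu_{\rm sing}$ for its Lebesgue decomposition. A compact null set carries all but $\delta$ of $|\bar\mu_{\rm sing}|$. Choose a smooth compactly supported $\chi:\Sph\times\R\to[0,1]$ that equals one on this set and satisfies $\chi(-\omega,-b)=\chi(\omega,b)$. Its support may be taken to have arbitrarily small Lebesgue measure. Put $f_1=K((1-\chi)\bar\mu_{\rm ac})$. Then $f_1$ is regular and
\begin{equation}\label{f1}
\|f_1-K((1-\chi)\bar\mu)\|_\B\le\delta,\qquad
\liminf_n\E\|\chi\mu_n\|\ge\|\chi\bar\mu\|\ge\|f_0-f_1\|_\B-\delta.
\end{equation}

Step 3: an operator that smooths the neurons selected by $\chi$. Let $\vartheta$ be a radial Schwartz function such that $\F\vartheta$ is compactly supported, takes values in $[0,1]$ and equals one near the origin. Let $\psi:\R^d\to[0,1]$ be a smooth compactly supported function equal to one on $\Omega$. Define
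\[
p(x,\xi)=1-\psi(x)\,\chi\Big(\frac\xi{|\xi|},\frac{x\cdot\xi}{|\xi|}\Big)(1-\F\vartheta(\xi)),\qquad
P_\eta u(x)=\frac1{(2\pi)^d}\int e^{ix\cdot\xi}p(x,\eta\xi)\F u(\xi)\,d\xi.
\]
This is a smooth symbol of order zero with $0\le p\le1$. We use three standard facts about such operators as $\eta\to0$ \cite[Chapters 4, 9 and 13]{Zw}. The norm of $P_\eta$ on $L^2(\R^d)$ is at most $1+o(1)$. Its commutator with a smooth function having bounded derivatives has norm $O(\eta)$. At a fixed positive distance from the diagonal, its kernel and each derivative of the kernel are $O(\eta^N|x-x'|^{-N})$ for every $N$.

Put $Uu(x)=c_0(P_\eta u)(\gamma x)$, with constants $c_0,\gamma<1$ that do not depend on $n$. Approximate $Q$ uniformly by a smooth positive function and use the first two facts. They show that $U$ is a contraction on $L^2(Q)$, with $c_0$ as close to one as we wish, if $\gamma$ is close to one and $\eta$ is small.

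To check \eqref{adm}, keep $\eta$ fixed and let $n\to\infty$. Write $1-p$ as a Fourier integral in $x$ and rescale by $t$. Dominated convergence shows that, for $\varphi\in\mathcal E_t$ supported on the cube centered at $x_0$,
\[
\big\|P_\eta\varphi-\F^{-1}\big[\{1-\chi(\xi/|\xi|,x_0\cdot\xi/|\xi|)\}\F\varphi\big]\big\|_2\longrightarrow0
\]
uniformly. As in part (d) of the proof of Lemma~\ref{lem:scramble}, the rescaled spectra form a compact family. Also $\int_\Omega\chi(\omega,x_0\cdot\omega)\,dx_0\lesssim\int\chi(\omega,b)\,db$. So \eqref{adm} holds for large $n$ if the support of $\chi$ is small enough and $\gamma,c_0$ are close enough to one. We fix $\chi$ first, then $c_0$ and $\gamma$, and then $\eta$. Since $f_1$ is regular, we may also require $\|c_0f_1(\gamma\,\cdot)-f_1\|_\B\le\delta$.

Step 4: the effect on the network norm. The Fourier transform of a ridge function is supported on a line. Hence, for a neuron defined on all of $\R^d$ and for $x\in\Omega$,
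\[
P_\eta\{\sigma(\omega\cdot x-b)\}=\sigma(\omega\cdot x-b)-\chi(\omega,\omega\cdot x)\,\eta\,k\Big(\frac{\omega\cdot x-b}\eta\Big).
\]
Here $k=\sigma-\vartheta^{(1)}*\sigma$, where $\vartheta^{(1)}$ is the one-dimensional marginal of $\vartheta$. The function $k$ and its derivatives decay rapidly, and $k''$ is a finite measure. By the product rule and \eqref{ridge}, replacing $\chi(\omega,\omega\cdot x)$ by $\chi(\omega,b)$ costs $O(\eta)$ in network norm. Integrating against a measure $\nu$ gives
\begin{equation}\label{cut}
\big\|P_\eta K\nu-K((1-\chi)\nu)-\vartheta_\eta*K(\chi\nu)\big\|_\B\le C_\chi\eta\|\nu\|,
\end{equation}
where $\vartheta_\eta=\eta^{-d}\vartheta(\cdot/\eta)$, and $K\nu$ and $K(\chi\nu)$ are taken on all of $\R^d$. If $u=c+K\nu$ on $\Omega$, then using this extension of $u$ in place of zero changes $Uu$ by $O(\eta)(|c|+\|\nu\|)$ in every $C^N(\Omega)$, by the kernel estimate. By \eqref{sobolev}, the same bound holds in network norm. In particular $U$ is bounded on $\B$, and so it is $\delta$-admissible.

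Take $W'$ and $g'$ from Lemma~\ref{lem:transfer}. From now on let $\mu_n$ represent $f_0+g'$, which does not change its law. Put
\[
F_n(x)=c_0\big\{K((1-\chi)\bar\mu)-\vartheta_\eta*K(\chi(\mu_n-\bar\mu))\big\}(\gamma x).
\]
By \eqref{cut} with $\nu=\mu_n-\bar\mu$, for small enough $\eta$,
\[
\E\|F_n+Ug'\|_\B\le\E\|(1-\chi)\mu_n\|+\delta=\E\|f_0+g'\|_\B-\E\|\chi\mu_n\|+\delta.
\]
Together with \eqref{transfer} and \eqref{f1}, this yields
\begin{equation}\label{almost}
\E\min J_{W,F_n}/(2\lambda)\le\Psi_n(f_0)-\|f_0-f_1\|_\B+C\delta+o(1).
\end{equation}

Step 5: removing the randomness of $F_n$. The map $F\mapsto\min J_{W,F}/(2\lambda)-\Psi_n(F)$ is $2$-Lipschitz. For each fixed $F$, it tends to zero in $L^2(\PP)$ by Lemma~\ref{lem:pilot}(iii). Hence its supremum over any totally bounded subset of $\B$ also tends to zero. On the event $\|\mu_n\|\le R$, the random part of $F_n$ is bounded in every $C^N(\Omega)$, so $F_n$ lies in such a subset. Uniform integrability of $\|\mu_n\|$ and Jensen's inequality now give
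\[
\E\min J_{W,F_n}/(2\lambda)=\E\Psi_n(F_n)+o(1)\ge\Psi_n(\E F_n)+o(1).
\]
Finally, $\vartheta_\eta*K(\chi(\E\mu_n-\bar\mu))\to0$ in every $C^N(\Omega)$, by weak convergence. So $\|\E F_n-f_1\|_\B\le2\delta+o(1)$, and \eqref{almost} implies \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas~\ref{lem:pilot}(i) and~\ref{lem:couple} give $\|\widehat f-f_0\|=O_P(r_n)$ and $\|S_n\|\lesssim r_n$. For the lower bound in \eqref{order}, fix $A\ge1$. By Lemma~\ref{lem:low},
\[
\int\E|\rho_{Ah}*(Qg)(x)-Z_{Ah}(x)|^2dx\lesssim r_n^2A^{-d-3},
\]
whereas $\E Z_{Ah}(x)^2\gtrsim r_n^2A^{-d}$ on $(1-2\ell)\Omega$. By the inequalities of Minkowski and Markov,
\[
\rho_{Ah}*S_n(x)\gtrsim\big(\E|\rho_{Ah}*(Qg)(x)|^2\big)^{1/2}\gtrsim r_nA^{-d/2}
\]
outside a set of measure $O(A^{-3})+o(1)$. By \eqref{slow}, $(\rho_{Ah}*S_n-S_n)/r_n\to0$ in measure. Since $A$ is arbitrary, \eqref{order} follows.

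By \eqref{order} and \eqref{w2}, the distance $d_2(g(x)/S_n(x),N(0,1))$ tends to zero in Lebesgue measure. By \eqref{order} and Lemma~\ref{lem:couple}, $(\widehat f-f_0-g)/S_n\to0$ in $\PP\otimes\Leb$-measure. Since $\Phi$ is continuous, the integrand in \eqref{clt} tends to zero in measure. It is bounded by one, so \eqref{clt} holds.
\end{proof}

\section{Confidence Intervals}\label{sec:ci}

The function $S_n$ depends on $f_0$, $Q$ and $\tau$, and we have no formula for it. It can nevertheless be estimated, because it varies slowly while the error oscillates at scale $h$.

Split the sample into two halves of equal size, discarding one observation if needed. Fit networks $\widehat f_1,\widehat f_2$ to the halves with the same $\lambda$. With $\Omega(x)=\{y\in\Omega:|y-x|\le\ell\}$, define
\[
\widehat S(x)^2=\frac1{4\Leb\Omega(x)}\int_{\Omega(x)}(\widehat f_1-\widehat f_2)^2,\qquad
I_n(x)=\Big[\frac{\widehat f_1(x)+\widehat f_2(x)}2\pm\Phi^{-1}(1-\alpha/2)\,\widehat S(x)\Big].
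\]
Any window with $h\ll\ell\ll1$ may be used, for example $\ell=\sqrt h$.

\begin{theorem}\label{thm:ci}
Let $\alpha\in(0,1)$, and let the conditions of Theorem \ref{thm:main} hold for both fits. Then $\|\widehat S\|=O_P(r_n)$ and
\[
\int_\Omega\big|\PP(f_0(x)\in I_n(x))-(1-\alpha)\big|\,dx\to0,\qquad
\Leb\{x\in\Omega:f_0(x)\in I_n(x)\}\xrightarrow{P}1-\alpha.
\]
\end{theorem}

The first limit gives the nominal coverage at all but a vanishing fraction of points. The second says that, for the data set at hand, the intervals cover $f_0$ on a fraction $1-\alpha$ of the domain. Coverage across the domain was studied for smoothing splines in \cite{Wahba,Nychka} and for adaptive bands in \cite{CLM}.

\begin{proof}[Proof of Theorem \ref{thm:ci}]
Couple the two fits with independent pilot errors $g_1,g_2$ by Lemma~\ref{lem:couple}, and write $S^2=\E g_1^2$. Let $\widetilde S$ be defined like $\widehat S$, with $g_1-g_2$ in place of $\widehat f_1-\widehat f_2$. For each $x$, the root mean square of a function $u$ over $\Omega(x)$ is a seminorm bounded by $C\ell^{-d/2}\|u\|$. Its $L^2$ norm in $x$ is at most $C\|u\|$. Hence
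\[
\|\widehat S\|=O_P(r_n),\qquad\|\widehat S-\widetilde S\|=o_P(r_n),\qquad\Var\widetilde S(x)\lesssim(n\ell^d)^{-1}=o(r_n^2),
\]
where the last bound uses Lemma~\ref{lem:pilot}(iii). Moreover, $\E\widetilde S(x)^2$ is the average of $\{S^2-(\E g_1)^2\}/2$ over $\Omega(x)$, and $\|\E g_1\|=o(r_n)$ by \eqref{w2}. By \eqref{slow} and \eqref{order}, $\sqrt2\,\widehat S/S\to1$ in $\PP\otimes\Leb$-measure.

The studentized error therefore differs from $\zeta(x)=(g_1+g_2)(x)/(\sqrt2S(x))$ by $o(1)$ in that measure. By \eqref{w2} and independence, $d_2(\zeta(x),N(0,1))\to0$ in Lebesgue measure. This proves the first limit.

For a bounded Lipschitz function $\phi$ and $c>0$, Lemma~\ref{lem:pilot}(iii) shows that $\int_{\{S\ge cr_n\}}\phi(\zeta(x))\,dx$ has variance $O((nr_n^2)^{-1})=o(1)$. Bound the indicator of the acceptance interval above and below by such functions, and let $c\downarrow0$. This proves the second limit.
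\end{proof}

\section{Uniform Inference in Additive and Projection Pursuit Models}\label{sec:add}

Theorems~\ref{thm:main} and~\ref{thm:ci} concern a fixed $f_0$. We now show that they hold uniformly over a large structured class. For $\beta>2$ and $F>0$, let $\mathcal R^\beta(F)$ consist of the functions
\[
f(x)=\int u_\omega(\omega\cdot x)\,d\pi(\omega),
\]
where $\pi$ is a probability measure on $\Sph$ and each $u_\omega:\R\to\R$ has $\beta$-H\"older norm at most $F$. These classes contain additive models, single index models, and projection pursuit models with any number of unknown directions.

\begin{theorem}\label{thm:uniform}
Let $\beta>2$. The conclusions of Theorems \ref{thm:main} and \ref{thm:ci} hold uniformly over $f_0\in\mathcal R^\beta(F)$, provided the optimization error in Assumption \ref{A2} is $o_P(\lambda)$ uniformly over this class.
\end{theorem}

Applied to this class, the tensor product spline intervals of \cite[Theorem 2]{LBS} have length of larger order than $n^{-\beta/(2\beta+d)}$. The intervals $I_n$ are shorter by a power of $n$ whenever $\beta<(d+3)/2$. Faster rates are available if the model is known to be additive, but $I_n$ uses no such information.

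\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Let $f_0$ vary with $n$ in $\mathcal R^\beta(F)$. By \eqref{ridge}, its network norm is bounded, so Lemmas~\ref{lem:pilot}--\ref{lem:transfer} apply unchanged. Lemmas~\ref{lem:scramble} and~\ref{lem:regular} used regularity only through \eqref{fix} and its analogue for translations. The operators there act on each $u_\omega$ by translations and dilations of size $O(\ell)$, up to an error $O(\alpha F)$ in $C^2$. The functions $u_\omega'$ and $u_\omega''$ are equicontinuous, so \eqref{ridge} gives \eqref{fix} uniformly over the class. Thus \eqref{w2} and \eqref{slow} hold along the sequence, without Lemma~\ref{lem:general}. The remaining parts of both proofs are unchanged.
\end{proof}

\section*{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{lem:noise}}

We combine interpolation in the neuron parameter, as in \cite{SX}, with Maurey's sampling argument. The supremum is understood over a countable dense subset.

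By homogeneity, it is enough to use neurons $\sigma_v(x)=\sigma(w\cdot x-b)$ with $v=(w,b)$, $|w|_\infty=1$ and $|b|\le d$. These parameters form $2d$ boxes of dimension $d$. Let $I_l$ denote multilinear interpolation in $v$ on the grid of mesh $t2^{-l}$ in each box. The function $\sigma_v-I_l\sigma_v$ is bounded by $Ct2^{-l}$. It vanishes outside a slab of width $Ct$, since for $x$ outside the slab $\sigma_v(x)$ is affine in $v$ on the grid cell.

For $l\ge1$ we have $I_lI_{l-1}=I_{l-1}$. So $(I_l-I_{l-1})\sigma_v$ is a convex combination of the functions $\sigma_{v'}-I_{l-1}\sigma_{v'}$, with $v'$ in the $l$th grid. Let $\mathcal D_l$ consist of the images of these functions under $I-\Pi_t$, their negatives, and zero. Define $\mathcal D_0$ in the same way from the neurons of the coarsest grid. Every element of $\mathcal D_l$ is bounded by $Ct2^{-l}$ and is supported on $O(t^{1-d})$ cubes. Therefore
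\[
|\mathcal D_l|\lesssim t^{-d}2^{ld},\qquad\max_{y\in\mathcal D_l}\|y\|_{L^2(\nu)}\lesssim t^{3/2}2^{-l}.
\]
If $\|u\|_\B\le1$, then $u-\Pi_tu=\sum_{l\ge0}y_l$, with $y_l$ in the convex hull of $\mathcal D_l$. For $L\ge-1$, the sub-Gaussian maximal inequality gives
\begin{equation}\label{tail}\tag{A.1}
\Big\|\sum_{l>L}\max_{y\in\mathcal D_l}|Z(y)|\Big\|_{L^p(\PP)}\lesssim t^{3/2}2^{-L}\{\log(e/t)+L+1\}^{1/2}.
\end{equation}
If $t^3<a^{2s}$, then $\log(e/t)\lesssim\log(ea/t)$, and \eqref{tail} with $L=-1$ proves the lemma.

Otherwise choose $m=2^L\asymp t^3/a^{2s}$ with $L\ge0$. Then $t^{-d}/m\asymp(a/t)^{2s}$, so the right side of \eqref{tail} is again of the required order. It remains to bound $Z(y)$ for $y=\sum_{l\le L}y_l$. This function has $L^2(\nu)$ norm at most $2a^s+Ct^{3/2}/m\lesssim a^s$.

Independently for each $l\le L$, replace $y_l$ by an average of $m2^{-l}$ i.i.d.\ elements of $\mathcal D_l$ with mean $y_l$. Call the resulting sum $y'$, and write $\E'$ for expectation over this sampling. Then $\E'y'=y$ and
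\[
\E'\|y'\|_{L^2(\nu)}^2\lesssim a^{2s}+\sum_{l\le L}\frac{t^34^{-l}}{m2^{-l}}\lesssim a^{2s}.
\]
The order of the samples is irrelevant. So $y'$ takes values in a set $\mathcal Y$, not depending on $u$, with
\[
\log|\mathcal Y|\le\sum_{l\le L}\log\binom{|\mathcal D_l|+m2^{-l}}{m2^{-l}}\lesssim m\log(ea/t).
\]
By linearity, and with the convention $0/0=0$,
\[
|Z(y)|\le\E'|Z(y')|\lesssim a^s\max_{y'\in\mathcal Y}\frac{|Z(y')|}{\|y'\|_{L^2(\nu)}}.
\]
The right side does not depend on $u$. Its $L^p(\PP)$ norm is at most a constant times $a^s\{m\log(ea/t)\}^{1/2}\asymp t^{3/2}\log^{1/2}(ea/t)$. \qed

\subsection*{A.2\quad Index of Symbols}
\begin{itemize}
\item $s=(d+3)/2$, $h=n^{-1/(2d+3)}$ and $r_n=h^s$: the smoothness index, resolution and rate.
\item $\ell$: an intermediate scale with $h\ll\ell\ll1$, used for translations and variance estimation.
\item $K\mu$, $\|\cdot\|_\B$ and $[\cdot]$: the network with measure $\mu$, the network norm and the localized norm; see Section~\ref{sec:prelim}.
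\item $\Pi_t$ and $\mathcal E_t$: the projection onto piecewise affine functions and a basis of its range.
\item $J_{W,f}$, $g$ and $S_n$: the pilot criterion, the pilot error and its pointwise root mean square.
\item $U$ and $G_j$: an approximate symmetry and the filter for the $j$th sector of directions.
\end{itemize}

\end{document}
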